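# How Much Fairness Is Free in Energy Harvesting: Minimax Regret for Every Gini Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radio frequency energy source that charges $p$ sensor nodes has to learn which of $m$ channels serves them most fairly. For the maximin criterion, Ghosh, Verma and Hanawal stated regret bounds that do not depend on $p$. We determine when such a guarantee is possible. Suppose that a channel is scored by giving weight $w_j$ to its $j$-th worst node, where the weights are nonnegative, nonincreasing and sum to one. For every such $w$ and every horizon $n\ge m\log^2(ep)$, the minimax regret with unit noise level and means in $[0,1]$ is, up to absolute constants,
$$m+\sqrt{nm}\left(\frac1{\sqrt p}+\frac1{\sqrt{\log p}}\sum_{j=1}^p w_j\log\frac{p+1-j}{j}\right).$$
Thus the regret is $O(\sqrt{nm})$ uniformly in $p$ exactly when the entropy of $w$ is within $O(\sqrt{\log p})$ of its maximum. The maximin criterion fails this test, whereas protecting the worst half of the nodes becomes easier as the network grows.

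**Index Terms:** Multi-Armed Bandits, Lower Bounds, Energy Harvesting, Fairness, Moment Matching

## I. Introduction

A radio frequency (RF) energy source can keep a sensor network alive by charging its nodes over the air. What a node harvests is random, and its mean depends on the channel in a way that the source does not know in advance. A channel that is good on average may starve some nodes. The source therefore needs a fairness criterion, and it has to learn the best channel for that criterion while it transmits.

Ghosh, Verma and Hanawal [1] modeled this as a *Maximin Multi-Armed Bandits* (Maximin MAB) problem, in which a channel is judged by its worst node. They stated that their algorithm, Maximin UCB, has regret $O(\sqrt{nm\log n})$ over $n$ rounds and $m$ channels. They stressed that the number of nodes $p$ does not appear, because each transmission yields a sample from every node.

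A larger network has two opposite effects. It supplies more independent samples, and it gives starved nodes more places to hide. Which effect wins depends on the criterion. We settle this question for all *generalized Gini* criteria [2], which range from the worst node to the network average. Our contributions are the following:

- In Section III, we prove a lower bound for every weight vector and every policy. It holds for Gaussian and for Bernoulli rewards.
- In Section IV, we give an algorithm, Gini UCB, that matches the lower bound up to an absolute constant for all sub-Gaussian rewards.
- In Section V, we evaluate the rate on examples. For the average of the $k\le p/2$ worst nodes it is $\sqrt{nm}\,\log(ep/k)/\sqrt{\log p}$. At $k=1$, no policy satisfies the bounds stated in [1] for all $p$.

**Related Work:** Busa-Fekete et al. [3] study the generalized Gini index in bandits, with the best mixture of arms as the benchmark. We keep the best single channel, as in [1]. For that benchmark, Shi [4] treats monotone Lipschitz criteria. With one learner and no corruption, his bound is $O(\sqrt{nm\log(nmp)})$, whatever the weights. Mandal and Gan [5] obtain lower bounds for the maximin and Gini criteria in reinforcement learning by giving all agents identical rewards, which cannot reveal a dependence on $p$. We know of no earlier bounds that are tight in the weights and the number of nodes.

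The closest techniques come from the estimation of nonsmooth functionals. Moment matching for this purpose goes back to Lepski, Nemirovski and Spokoiny [6]. Cai and Low [7] found the rate $1/\sqrt{\log p}$ for the average absolute value of $p$ normal means, and [8] treats sparse vectors. Carpentier et al. [9] estimate the smallest mean when at least $k$ means are known to equal it, using priors obtained from the Hahn–Banach theorem. At $k=1$ their rate is $\sqrt{\log p}$. These two rates correspond to two special cases of our formula. General weights need a one-sided moment matching construction that can be run at many ranks at once.

Our algorithm uses the variational formula for tail averages [10], Taylor expansion around a pilot estimate [11], the standard median trick, and confidence levels chosen as in MOSS [12], [13, Ch. 9].

## II. Problem Setting

We use the observation model of [1], with $m\ge2$ channels and $p\ge2$ nodes. In each round the source selects a channel $i$ and observes the reward (harvested energy) of every node $j$. This reward is $\sigma$-sub-Gaussian with unknown mean $\mu_{ij}$. Rewards are independent across rounds, channels and nodes, and identically distributed across rounds. We write $\mu_i=(\mu_{i1},\dots,\mu_{ip})$.

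Fix known weights $w_1\ge\dots\ge w_p\ge0$ that sum to one. The *welfare* of $x\in\mathbb R^p$ is
$$W(x)=\sum_{j=1}^p w_j\,x_{(j)},\qquad x_{(1)}\le\dots\le x_{(p)} .$$
Maximin MAB is the case $w=(1,0,\dots,0)$. Let $\Delta_i=\max_{i'}W(\mu_{i'})-W(\mu_i)$, and let $T_i(n)$ be the number of selections of channel $i$ in $n$ rounds. The regret is
$$\mathcal R_n=\sum_{i=1}^m\Delta_i\,\mathbb E[T_i(n)].$$
Policies may be randomized and may know $n$ and $\sigma$.

Put $H=\log(ep)$. Our bounds are expressed through
$$\Lambda=\sum_{j=1}^p w_j\log\frac{p+1-j}{j},\qquad \rho(w)=\frac1{\sqrt p}+\frac{\Lambda}{\sqrt H}.$$
Let $S_k(x)=x_{(1)}+\dots+x_{(k)}$, $S_0=0$ and $w_{p+1}=0$. Summation by parts gives
$$W=\sum_{k=1}^p(w_k-w_{k+1})S_k,\qquad \Lambda=\sum_{k=1}^p(w_k-w_{k+1})\log\binom pk. \tag{1}$$

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript. The symbol $\asymp$ means equality up to such constants. We write $x_\pm=\max(\pm x,0)$.

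## III. Lower Bound

**Theorem 1.** *Let $n\ge mH^2$. For every $w$ and every policy, there is an instance with Gaussian rewards of variance $\sigma^2$ and means in $[0,\sigma]$ on which*
$$\mathcal R_n\ge c\,\sigma\left(\rho(w)\sqrt{nm}+m\right).$$
*The same holds for Bernoulli rewards, with $\sigma=1$.*

The proofs of all results are in the Appendix. The idea for this one is that, with $s$ samples, $k$ nodes can be hidden at a depth of order $\sigma\log(p/k)/\sqrt{s\log p}$ below the others. They are masked by perturbing a larger group of nodes, almost entirely upwards, so that about $\log p$ moments are preserved.

One value of $k$ does not suffice, because $\Lambda$ may be spread over about $\log\log p$ scales of $\log(p/k)$. We therefore hide nodes at a constant fraction of these scales simultaneously, and show that the masking changes the welfare by a summable amount.

## IV. Algorithm

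Divide all rewards by $\sigma$, so that $\sigma=1$. Maximin UCB applies the criterion to the empirical means, which is too biased for our purpose. For the worst half of $p$ equal Gaussian means, its bias after $s$ samples is of order $1/\sqrt s$, and we need $1/\sqrt{s\log p}$.

**Estimating the welfare:** Take $3s$ reward vectors from one channel. Let $Y$ and $Y'$ be the averages of the first and second groups of $s$ vectors, and let $X^{(1)},\dots,X^{(s)}$ be the rest. Put $\tau=\min(s,H)$. For $1\le k\le p/2$, put $L=\log(ep/k)$.

If $L>\tau/8$, set $\hat S_k=S_k(Y)$. Otherwise set
$$r=\lceil L\rceil,\qquad B=\sqrt{s\tau}/4,\qquad h=2r/B.$$
Let $Z$ have density proportional to $(\sin z/z)^{2r}$, and define
$$f_t(x)=\mathbb E(t-x+hZ)_+,\qquad U_{j,q}(y)=\binom sq^{-1}\sum_{J\subseteq[s],\,|J|=q}\ \prod_{u\in J}\big(X^{(u)}_j-y\big),$$
$$\hat f_{t,j}=\sum_{q=0}^s\frac{f_t^{(q)}(Y_j)}{q!}\,U_{j,q}(Y_j),\qquad \hat S_k=\max_{t\in\mathcal G}\Big(kt-\sum_{j=1}^p\hat f_{t,j}\Big).$$
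Here $\mathcal G=\{Y'_{(k)}+lh:\ l\in\mathbb Z,\ |l|\le H+3\}$.

For $k>p/2$, use the identity $S_k(x)=\sum_jx_j+S_{p-k}(-x)$. Estimate the first term by $\sum_jY_j$, and the second as above from the negated rewards. Finally, put $\hat W_s=\sum_k(w_k-w_{k+1})\hat S_k$.

Lemma 5 in the Appendix provides an absolute constant $C_0$ such that the root mean square error of $\hat W_s$ is at most
$$\varepsilon(s)=C_0\,\rho(w)\left(\frac1{\sqrt s}+\frac{\sqrt H}{s}\right).$$
Let $N=n/m$ and $\kappa_\ell=2+\max\{0,\lceil\log_2(N/2^\ell)\rceil\}$.

> **Gini UCB**
>
> 1. **Input:** $m,p,n,w$.
> 2. Select each channel $i$ once and observe its reward vector $X_i$. Set $\ell_i\leftarrow0$ and $\mathrm{UCB}_i\leftarrow W(X_i)+N^{1/8}\varepsilon(1)$.
> 3. Repeat the following, stopping as soon as $n$ rounds have been played:
>    - Set $I\leftarrow\arg\max_i\mathrm{UCB}_i$. Increase $\ell_I$ by one and call the new value $\ell$.
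>    - Select channel $I$ for $n_\ell=3\cdot2^\ell(2\kappa_\ell-1)$ rounds. This is its *stage* $\ell$.
>    - Split these rewards into $2\kappa_\ell-1$ equal groups and compute $\hat W_{2^\ell}$ on each.
>    - Set $\mathrm{UCB}_I$ to the median of these estimates plus $4\varepsilon(2^\ell)$.

### A. Regret Analysis

**Theorem 2.** *Let $n\ge mH^2$. For every $w$ and every $\sigma$-sub-Gaussian instance, with no restriction on the means, Gini UCB satisfies*
$$\mathcal R_n\le C\sigma\rho(w)\sqrt{nm}+\sum_{i=1}^m\Delta_i .$$

Let $\mathcal R_n^*$ be the minimax regret over $\sigma$-sub-Gaussian instances with means in $[0,\sigma]$. The two theorems determine it.

**Corollary 1.** *For all $w$ and all $n\ge mH^2$,*
$$\mathcal R_n^*\asymp\sigma\left(\rho(w)\sqrt{nm}+m\right).$$
*For a family of weight vectors indexed by $p$, we have $\mathcal R_n^*=O(\sigma\sqrt{nm})$ uniformly over this range if and only if*
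$$\sum_jw_j\log(pw_j)=O\big(\sqrt{\log p}\big).$$

## V. Examples

The following values are computed from (1).

| Criterion | Weights | Order of $\rho(w)$ |
|---|---|---|
| Maximin | $w_1=1$ | $\sqrt{\log p}$ |
| Harmonic | $w_j\propto1/j$ | $\sqrt{\log p}$ |
| Worst $k\le p/2$ nodes | $w_j=1/k$ for $j\le k$ | $\log(ep/k)/\sqrt{\log p}$ |
| Classical Gini | $w_j\propto2(p-j)+1$ | $1/\sqrt{\log p}$ |
| All but the best $k\le p/2$ nodes | $w_j=1/(p-k)$ for $j\le p-k$ | $1/\sqrt p+k\log(ep/k)/(p\sqrt{\log p})$ |
| Network average | $w_j=1/p$ | $1/\sqrt p$ |

**Regret v/s Number of Protected Nodes:** Protecting the $k$ worst nodes costs no more, in order, than a standard MAB exactly when $k\ge p\,e^{-O(\sqrt{\log p})}$. This allows a vanishing fraction of the network. On the other hand, protecting the worst $p^{0.99}$ nodes is as hard, up to a constant, as protecting the single worst node.

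**Regret v/s Network Size:** For the classical Gini weights, and for the worst $\alpha p$ nodes with fixed $\alpha\in(0,1)$, the leading term of the regret decreases like $1/\sqrt{\log p}$. This gain needs independence across nodes. If all nodes received the same reward, the problem would be a standard MAB.

**The Bounds Stated for Maximin UCB:** Theorems 1 and 2 of [1] state the bounds
$$3\sum_i\Delta_i+\sum_{i:\Delta_i>0}\frac{16\sigma^2\log n}{\Delta_i}\qquad\text{and}\qquad 8\sigma\sqrt{nm\log n}+3\sum_i\Delta_i .$$
Take $\sigma=1$, $m$ fixed, $n=m\lceil H^2\rceil$ and $p\to\infty$. For any policy, our proof gives an instance with regret at least $c\sqrt{nm\log p}$, whose nonzero gaps lie between $c\sqrt{m\log p/n}$ and $1$. Both bounds fail on it.

The cause is one step in [1]. The event that the smallest empirical mean is too low is a union over the nodes, but it is bounded there as an intersection. Dividing the confidence parameter by $p$ repairs that step, at the price of replacing $\log n$ by $\log(np)$.

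## VI. Conclusion and Future Extensions

We found the minimax regret of fair channel selection for every generalized Gini criterion. One linear functional of the weights decides whether a larger network helps or hurts. The coefficient of $\sigma\sqrt{nm}$ ranges from $1/\sqrt p$ to $\sqrt{\log p}$.

Our constants are far from optimized, and we make no claim about performance on small networks. The sharp constants remain open, as do horizons shorter than $m\log^2(ep)$. It would also be useful to know how much of the gain survives when nearby nodes have correlated rewards.

## VII. Appendix

By scaling, we take $\sigma=1$ throughout.

**Lemma 1** (Bernstein's inequality [14, Ch. 4]). *A trigonometric polynomial $f$ of degree at most $D$ satisfies $\|f^{(r)}\|_\infty\le D^r\|f\|_\infty$.*

### A. The Lower Bound

In this subsection, $s=\lfloor3n/(2m)\rfloor$ and $K=\lceil\log_2(20p)\rceil$. Since $n/m\ge H^2>2$, we have $s\ge n/m$ and $K\le4H\le4\sqrt s$. Rewards are either all Gaussian with unit variance or all Bernoulli.

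Call a number $\gamma$ *hidden* if there are priors $\pi_0,\pi_1$ on $[1/4,3/4]^p$ and a real $x$ such that:

(i) $\pi_0(W\ge x+\gamma)\ge0.9$ and $\pi_1(W\le x)\ge0.9$;

(ii) the laws of $s$ reward vectors from one channel, whose mean vector is drawn from $\pi_0$ or from $\pi_1$, are within total variation distance $1/20$.

**Lemma 2.** *If $\gamma>0$ is hidden, then every policy has $\mathcal R_n\ge n\gamma/48$ on some instance with means in $[1/4,3/4]$ whose nonzero gaps are all at least $\gamma$.*

*Proof.* Condition each prior on its event in (i). The distance in (ii) is then at most $1/4$.

Draw all channels independently from $\pi_1$. Some channel $i$ has $\mathbb E[T_i(n)]\le n/m$. By Markov's inequality, the event $\{T_i(n)\le s\}$ has probability at least $1/3$. This event is determined by the first $s$ reward vectors of channel $i$, the rewards of the other channels, and the policy's randomness.

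If channel $i$ is instead drawn from $\pi_0$, the event therefore has probability at least $1/12$. On it, at least $n/4$ rounds are spent on other channels, each of which has gap at least $\gamma$. So the average regret is at least $n\gamma/48$. ∎

The next lemma is the one-sided moment matching construction.

**Lemma 3.** *Let $M>0$, let $1\le r\le K$ be an integer, and put $d=M\sin(r/(32K))$. There are probability measures $\nu_0,\nu_1$ on $[-M,M]$ with the same first $K$ moments such that*
$$\nu_1(\{-d\})\ge8^{-r},\qquad\int\theta_-\,\nu_0(\mathrm d\theta)\le129\cdot32^{-r}d,$$
*and both have second moment at most $(129d)^2$.*

*Proof.* Let $\phi=r/(32K)$ and $y_l=l\phi/r$ for $0\le l<r$. Let $\lambda_l$ be the value at $-\phi$ of the $l$-th Lagrange basis polynomial for these points. Then
$$|\lambda_l|=\frac{\prod_{i\ne l}(r+i)}{l!\,(r-1-l)!}\le\binom{2r-1}{r}\binom{r-1}{l},\qquad\text{so}\qquad\sum_l|\lambda_l|\le\frac{8^r}4 .$$
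Let $f$ be a real trigonometric polynomial of degree at most $2K$. The Lagrange remainder formula and Lemma 1 give
$$\Big|f(-\phi)-\sum_l\lambda_lf(y_l)\Big|\le\binom{2r-1}{r}\Big(\frac\phi r\Big)^r\|f^{(r)}\|_\infty\le4^{-r}\|f\|_\infty .$$
By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\zeta$ on the circle, of total variation at most $4^{-r}$. Hence the positive measures
$$\xi_1=\delta_{-\phi}+\sum_l(\lambda_l)_-\delta_{y_l}+\zeta_-,\qquad\xi_0=\sum_l(\lambda_l)_+\delta_{y_l}+\zeta_+$$
agree on all such $f$. Each has mass at most $8^r$.

To localize them, use the normalized Fejér kernel
$$F(y)=\left(\frac{\sin(K(y+\phi)/2)}{K\sin((y+\phi)/2)}\right)^2 .$$
It has degree $K-1$, takes values in $[0,1]$, and satisfies $F(-\phi)=1$. Since $|\sin y|\le|\sin(y+\phi)|+\sin\phi$ and $\sin\phi\ge1/(64K)$, we have
$$\sqrt{F(y)}\,|M\sin y|\le 2M/K+d\le129d. \tag{2}$$

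Push $8^{-r}F\xi_0$ and $8^{-r}F\xi_1$ forward by $y\mapsto M\sin y$. For $0\le l\le K$, the function $F(y)\sin^ly$ has degree at most $2K$, so the two images have the same moments of orders $0,\dots,K$. Add the same atom at $0$ to both to obtain probability measures $\nu_0,\nu_1$.

The atom of $\nu_1$ at $-d$ has mass at least $8^{-r}$, and (2) bounds the second moments. Since $\sin y_l\ge0$, only $\zeta_+$ contributes to the integral of $\theta_-$ under $\nu_0$. By (2), it contributes at most $8^{-r}4^{-r}\cdot129d$. ∎

A *block* is a tuple of integers $(a,b,k,r)$ with $a\ge0$, $k\ge1$, $1\le r\le K$ and $a+q\le b\le p$, where $q=16^rk$. It will occupy the ranks in $(a,b]$ and hide $k$ nodes among $q$ random ones. Define
$$\mathsf{gain}=r\sum_{j=a+1}^{a+k}(w_j-w_b),$$
$$\mathsf{cost}=r\Big[2^{-r}k(w_{a+1}-w_b)+q(w_{b-q+1}-w_b)+\sqrt q\,|w_b|\Big].$$

**Lemma 4.** *Let $w$ be any nonincreasing real vector. For any family of at most $\sqrt K$ blocks with disjoint intervals $(a,b]$, the following number is hidden:*
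$$\frac{c_1\sum\mathsf{gain}-C_1\sum\mathsf{cost}}{\sqrt{sK}} .$$

*Proof.* **The priors.** Let $M=\sqrt{K/s}/16$, so that $2M\sqrt K\le1/2$. Assign to the blocks, in order of rank, consecutive subintervals of $[1/4,3/4]$ of length $2M$.

In a block whose subinterval has center $z$, node $j\in(a,b]$ has mean $z+\theta_j$. Under $\pi_0$ (respectively $\pi_1$), $q$ fixed nodes of the block have independent $\theta_j$ with law $\nu_0$ (respectively $\nu_1$) from Lemma 3. The other $\theta_j$ are zero. Different blocks are independent.

A node outside all blocks has a fixed mean: the right endpoint of the subinterval of the last block before it, or $1/4$ if there is none. Thus the sorted means of each block always occupy the ranks in $(a,b]$.

**Condition (ii).** Let $\mathcal L_\theta$ be the likelihood ratio of $s$ rewards with mean $z+\theta$ against mean $z$. Under mean $z$, the expectation $\mathbb E[\mathcal L_\theta\mathcal L_{\theta'}]$ equals $e^{s\theta\theta'}$ in the Gaussian case and $(1+\theta\theta'/(z(1-z)))^s$ in the Bernoulli case. In both, the coefficient of $(\theta\theta')^l$ lies in $[0,(6s)^l/l!]$. As the first $K$ moments match,
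$$\mathbb E\Big(\int\mathcal L_\theta\,(\nu_1-\nu_0)(\mathrm d\theta)\Big)^2\le4\sum_{l>K}\Big(\frac{6esM^2}{l}\Big)^l\le4\sum_{l>K}8^{-l}\le4^{-K}.$$
Each node therefore contributes total variation at most $2^{-K}\le1/(20p)$. Summing over the independent nodes gives (ii).

**Condition (i).** Sort the perturbations of a block as $\theta_{(a+1)}\le\dots\le\theta_{(b)}$, and put
$$\Sigma^0=w_b\sum_{j=a+1}^b(\theta_j-\mathbb E\theta_j),\qquad\Sigma^\pm=\sum_{j=a+1}^b(w_j-w_b)(\theta_{(j)})_\pm .$$
Then $W=W_0+\sum_{\text{blocks}}(\Sigma^0+\Sigma^+-\Sigma^-)$. The constant $W_0$ is the same under both priors, because the first moments match. We bound the terms using Lemma 3.

- Under both priors, $\mathbb E|\Sigma^0|\le129d\sqrt q\,|w_b|$.
- Positive perturbations have ranks above $b-q$. So, under both priors, $\mathbb E\Sigma^+\le129d\,q(w_{b-q+1}-w_b)$.
- Under $\pi_0$, $\mathbb E\Sigma^-\le129d\,2^{-r}k(w_{a+1}-w_b)$.
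- Under $\pi_1$, the number of $\theta_j$ equal to $-d$ is binomial with mean at least $2^rk\ge 2k$. By Chebyshev's inequality, it is at least $k$ except with probability at most $4\cdot2^{-r}$. In that case $\Sigma^-\ge(d/r)\,\mathsf{gain}$. Hence $\mathbb E((d/r)\,\mathsf{gain}-\Sigma^-)_+\le4d\,2^{-r}k(w_{a+1}-w_b)$.

Let $G=\sum(d/r)\,\mathsf{gain}$ and $\mathcal E=129\sum(d/r)\,\mathsf{cost}$. Since $\Sigma^+\ge0$, we obtain
$$\mathbb E_{\pi_0}(W_0-W)_+\le\mathcal E,\qquad\mathbb E_{\pi_1}(W-W_0+G)_+\le\mathcal E .$$
By Markov's inequality, $G-20\mathcal E$ is hidden, and so is every smaller number. Finally, $d/r\asymp M/K\asymp1/\sqrt{sK}$ in every block. ∎

**Proof of Theorem 1.** We first obtain the term $m$. Give a uniformly random channel all means $3/4$, and the others all means $1/4$. With probability at least $1/2$, the first $\lfloor m/2\rfloor$ selections miss the good channel. So the average regret is at least $m/12$.

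By Lemma 2, it remains to show that $c\rho(w)/\sqrt s$ is hidden. The number $\gamma=1/(30\sqrt{sp})$ is hidden: use the constant vectors with entries $1/2+\gamma$ and $1/2$. Their Kullback–Leibler divergence over $s$ rounds is at most $4sp\gamma^2$, and Pinsker's inequality gives (ii). As $K\le4H$, it now suffices to prove that
$$\Lambda\le C/\sqrt p\qquad\text{or}\qquad c\Lambda/\sqrt{sK}\ \text{ is hidden.} \tag{3}$$

Let $\bar w=(w_{\lceil p/2\rceil}+w_{\lfloor p/2\rfloor+1})/2$ and $v_j=w_j-\bar w$. Then $\Lambda=\sum_jv_j\log\frac{p+1-j}j$, and every term is nonnegative.

Replacing $w_j$ by $-w_{p+1-j}$ exchanges the two halves of this sum. It does not change which numbers are hidden, because the new welfare of $\mathbf 1-x$ is $W(x)-1$ and both reward models are symmetric under this reflection. After making this replacement if necessary, we have $\Lambda\le2\Gamma$, where
$$\Gamma=\sum_{j\le p/2}v_j\log_2\frac pj,\qquad V=\sum_{j\le p/2}v_j .$$
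In either case $w$ is nonincreasing, and
$$|w_j|\le\frac1{\min(j,p+1-j)},\qquad|\bar w|\le\frac2p,\qquad V\le1,\qquad0\le v_j\le\frac Vj\ \ (j\le p/2). \tag{4}$$

**Claim 1:** *The number $\big(c_2\Gamma-C_2(V+p^{-1/2})\big)/\sqrt{sK}$ is hidden.*

For $l=0,1,\dots$, let $L=20(41/40)^l$ and set
$$a=\lfloor p2^{-41L/40}\rfloor,\qquad a+k=\lfloor p2^{-L}\rfloor,\qquad b=\lfloor p2^{-L/2}\rfloor,\qquad r=\lfloor L/20\rfloor .$$
Discard the indices with $k=0$. For the others, $L\le\log_2p\le K$ and
$$a+q\le p2^{-4L/5}\le p2^{-L/2}/64 .$$
So they define blocks, with $b\le p/2$ and $b-q+1\ge p2^{-L/2}/2$. By (4),
$$2^{-r}kv_{a+1}\le2V2^{-L/40},\qquad qv_{b-q+1}\le2V2^{-3L/10},\qquad\sqrt q\,|\bar w|\le2p^{-1/2}2^{-2L/5}.$$
Also $v_b\ge0$, and both $kv_b$ and $\sqrt q\,v_b$ are at most $qv_{b-q+1}$. Since $\sum_lL2^{-L/40}$ converges,
$$\sum_l(\mathsf{cost}+rkv_b)\le C(V+p^{-1/2}). \tag{5}$$

Every $j$ with $\log_2(p/j)\ge20$ lies in exactly one of the intervals $(a,a+k]$. For that block, $r\ge L/40\ge\log_2(p/j)/41$. Hence
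$$\sum_l(\mathsf{gain}+rkv_b)\ge\frac{\Gamma-20V}{41}. \tag{6}$$

Keep the residue class of $l$ modulo $30$ that contributes most to the left side of (6). Because $(41/40)^{29}>2$, its intervals $(a,b]$ are disjoint. If it contains $J\ge1$ blocks, then $J^2\le20\cdot2^{J-1}\le K$. Lemma 4, with (5) and (6), proves the claim.

**Claim 2:** *For every $A\ge1$ there are $A'\ge1$ and $c_A>0$, depending only on $A$, with the following property. If $\Gamma\le AV$ and $V\ge A'/\sqrt p$, then $c_AV/\sqrt{sK}$ is hidden.*

Put $\delta=2^{-2A}$. We use one block, with $a=\lfloor\delta p/2\rfloor$ and $k=\lfloor\beta p\rfloor$. The integer $r$, then $\beta\in(0,16^{-r-1}\delta]$, and then $A'$ are chosen below. Since $V\le1$, we have $p\ge A'^2$. We may therefore assume that $p\ge64$, $k\ge\beta p/2$ and $r\le K$. Note that $q\le p/64$ and $a+q\le\delta p$.

The ranks $j<\delta p$ contribute at most $\Gamma/(2A)\le V/2$ to $V$. So some rank in $[\delta p,p/2]$ has $v_j\ge V/p$. By monotonicity, $v_j\ge V/p$ for all $j\le\delta p$. By (4), $v_{a+1}\le2V/(\delta p)$.

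The terms of $\Lambda$ with $j>3p/4$ show that
$$|v_{\lfloor3p/4\rfloor}|\cdot\frac p4\log2\le\Lambda\le2AV .$$
Thus $-12AV/p\le v_j\le0$ for $j\in(p/2,3p/4]$. This range contains at least $p/(8q)$ disjoint windows of $q$ consecutive ranks. One of them, which we take as $(b-q,b]$, satisfies
$$w_{b-q+1}-w_b\le96AVq/p^2 .$$
Moreover $|w_b|\le4/p$ by (4). Consequently $\mathsf{gain}\ge rkV/p$ and
$$\frac{\mathsf{cost}}{\mathsf{gain}}\le2^{-r}\Big(\frac2\delta+12A\Big)+96A\cdot256^r\beta+\frac8{\beta A'} .$$
Choose $r$ large, then $\beta$ small, then $A'$ large, so that this ratio is at most $c_1/(2C_1)$. By Lemma 4, $c_1\beta V/(4\sqrt{sK})$ is hidden, which proves the claim.

To finish, take $A=\max(1,4C_2/c_2)$. There are three cases.

- If $\Gamma\ge\frac A2(V+p^{-1/2})$, Claim 1 shows that $c_2\Gamma/(2\sqrt{sK})$ is hidden.
- If not, and $V\ge A'/\sqrt p$, then $\Gamma\le AV$. Claim 2 shows that $c_A\Gamma/(A\sqrt{sK})$ is hidden.
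- In the remaining case, $\Gamma\le AA'/\sqrt p$.

Since $\Lambda\le2\Gamma$, (3) holds in every case. ∎

### B. The Upper Bound

For a random variable, $\|\cdot\|_2$ and $\|\cdot\|_8$ denote its $L^2$ and $L^8$ norms.

**Lemma 5.** *There is an absolute constant $C_0$ such that, for every channel with mean vector $\mu$ and every $s\ge1$,*
$$\|\hat W_s-W(\mu)\|_2\le\varepsilon(s).$$
*A single reward vector $X$ satisfies $\|W(X)-W(\mu)\|_8\le\varepsilon(1)$.*

*Proof.* We first show that, for $1\le k\le p/2$,
$$\|\hat S_k-S_k(\mu)\|_2\le CkL/\sqrt{s\tau}. \tag{7}$$

Suppose $L>\tau/8$. The error is at most $\max_{|J|=k}|\sum_{j\in J}(Y_j-\mu_j)|$. This maximum involves at most $e^{kL}$ sums, each $\sqrt{k/s}$-sub-Gaussian. By a union bound, its $L^8$ norm is at most $Ck\sqrt{L/s}\le CkL/\sqrt{s\tau}$.

Now suppose $L\le\tau/8$. Then $k\ge pe^{-\tau/8}$ and $2\le r\le2L$. We bound the smoothing, grid and sampling errors in turn.

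**Smoothing.** We have $(\sin z/z)^{2r}\ge2/3$ for $|z|\le r^{-1/2}$, so the integral of this function is at least $r^{-1/2}$. Hence
$$\mathbb E(Z-2)_+\le\sqrt r\int_2^\infty z^{1-2r}\,\mathrm dz\le4^{1-r}\le k/p .$$
With Jensen's inequality, this gives
$$(t-x)_+\le f_t(x)\le(t+2h-x)_++hk/p .$$
Let $\Phi_0(t)=kt-\sum_j(t-\mu_j)_+$ and $\Phi(t)=kt-\sum_jf_t(\mu_j)$. The function $\Phi_0$ has slopes in $[k-p,k]$, and it attains its maximum $S_k(\mu)$ at $\mu_{(k)}$. Therefore
$$\Phi_0(t+2h)-3kh\le\Phi(t)\le S_k(\mu).$$

**Grid.** Let $x$ be the point of $[Y'_{(k)}-Hh,\,Y'_{(k)}+Hh]$ nearest to $\mu_{(k)}$. Then $|x-\mu_{(k)}|\le\Xi$, where $\Xi=(\max_j|Y'_j-\mu_j|-Hh)_+$. Some $t\in\mathcal G$ has $t+2h\in[x-h,x]$, so
$$S_k(\mu)-4kh-p\,\Xi\le\max_{\mathcal G}\Phi\le S_k(\mu). \tag{8}$$
Since $h\ge16/\sqrt{sH}$, a union bound gives $\mathbb E\,\Xi^2\le4pe^{-128H}/s$. Thus $p\|\Xi\|_2\le Ch$.

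**Sampling.** The characteristic function of $hZ$ vanishes outside $[-B,B]$, and $f_t''$ is a translate of the density of $hZ$. Fourier inversion and $|f_t'|\le1$ give $|f_t^{(q)}|\le B^{q-1}$ for all $q\ge1$.

Fix $t$ and $j$. Let $P$ be the Taylor polynomial of $f_t$ of degree $s$ at $Y_j$, and let $\psi=|Y_j-\mu_j|$. Then
$$|P(\mu_j)-f_t(\mu_j)|\le\frac{B^s\psi^{s+1}}{(s+1)!}\le\frac{e^{-s+eB\psi}}B,\qquad|P^{(q)}(\mu_j)|\le B^{q-1}e^{B\psi}\quad(q\ge1).$$
Because $U_{j,q}'=-qU_{j,q-1}$, the sum $\sum_qP^{(q)}(y)U_{j,q}(y)/q!$ does not depend on $y$. Evaluating it at $Y_j$ and at $\mu_j$ gives
$$\hat f_{t,j}=P(\mu_j)+\sum_{q=1}^s\frac{P^{(q)}(\mu_j)}{q!}\,U_{j,q}(\mu_j).$$
The variables $U_{j,q}(\mu_j)$, $q\ge1$, are centered, uncorrelated and independent of $Y_j$. Their variances are at most $\binom sq^{-1}\le q!\,(e/s)^q$. Given $Y_j$, the estimate $\hat f_{t,j}$ therefore has mean $P(\mu_j)$ and variance at most $B^{-2}e^{2B\psi+eB^2/s}$.

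Now use $\mathbb Ee^{\lambda\psi}\le2e^{\lambda^2/(2s)}$, $B^2/s=\tau/16$ and $\tau\le s$. We obtain
$$|\mathbb E\hat f_{t,j}-f_t(\mu_j)|\le\frac{2e^{-\tau/2}}B,\qquad\mathbb E\big(\hat f_{t,j}-f_t(\mu_j)\big)^2\le\frac{4e^{\tau/2}}{B^2}.$$
So $\sum_j\hat f_{t,j}$ has bias at most $2k/B$ for every $t$. By independence of the nodes, its standard deviation is at most $2\sqrt p\,e^{\tau/4}/B\le4kp^{-1/8}/B$.

The grid depends only on $Y'$ and has at most $2H+7$ points. Conditioning on $Y'$, we find that the largest sampling error on the grid has $L^2$ norm at most
$$\frac kB\Big(2+4p^{-1/8}\sqrt{2H+7}\Big)\le Ckh .$$
With (8) and $h\le16L/\sqrt{s\tau}$, this proves (7).

**Summing over $k$.** For $k\le p/2$ we have $kL\le C\log\binom pk$. For $k>p/2$, the additional error from $\sum_jY_j$ has $L^8$ norm at most $C\sqrt{p/s}\le Ck/\sqrt{sp}$. Use (1), Minkowski's inequality and $\sum_kk(w_k-w_{k+1})=1$ to get
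$$\|\hat W_s-W(\mu)\|_2\le\frac C{\sqrt{sp}}+\frac{C\Lambda}{\sqrt{s\tau}}\le\varepsilon(s)$$
for $C_0$ large enough. When $s=1$, only the case $L>\tau/8$ occurs. Then $\hat W_1=W(Y)$, and all the bounds hold in $L^8$. ∎

**Proof of Theorem 2.** Put $\eta=C_0\rho(w)/\sqrt N$. Since $\sqrt H\le N^{1/4}$,
$$\varepsilon(s)\le\eta\left(\sqrt{N/s}+N^{3/4}/s\right). \tag{9}$$
In particular $\varepsilon(1)\le2\eta N^{3/4}$. Also, $\varepsilon(s)\le2\eta N/s$ for $s\le N$, and $\varepsilon(s)\le2\eta\sqrt{N/s}$ for $s\ge N$.

Draw the rewards for all stages of all channels in advance. Write the index of channel $i$ after stage $\ell$ as $W(\mu_i)+\chi_{i,\ell}+y_\ell$. Here $\chi_{i,\ell}$ is the estimation error, $y_0=N^{1/8}\varepsilon(1)$, and $y_\ell=4\varepsilon(2^\ell)$ for $\ell\ge1$.

If the median errs by more than $x$, then so do at least $\kappa_\ell$ of the $2\kappa_\ell-1$ independent estimates. By Lemma 5, this has probability at most $(2\varepsilon(2^\ell)/x)^{2\kappa_\ell}$. Integrating this bound, and using the $L^8$ bound for stage $0$, we get for $y>0$
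$$\mathbb E(|\chi_{i,\ell}|-y)_+\le y\Big(\frac{2\varepsilon(2^\ell)}y\Big)^{2\kappa_\ell}\ \ (\ell\ge1),\qquad\mathbb E(|\chi_{i,0}|-y)_+\le\frac{\varepsilon(1)^8}{y^7}. \tag{10}$$

Let $i^*$ be an optimal channel, and put $D=\sup_{\ell\ge0}(|\chi_{i^*,\ell}|-y_\ell)_+$. The index of $i^*$ never falls below $W(\mu_{i^*})-D$. By (9) and (10),
$$\mathbb ED\le\varepsilon(1)N^{-7/8}+\sum_{\ell\ge1}\varepsilon(2^\ell)\min(1,2^\ell/N)^2\le C\eta .$$

If channel $i$ begins stage $\ell+1$, then its index is the largest, so $\Delta_i\le D+|\chi_{i,\ell}|+y_\ell$. Hence
$$\mathcal R_n\le\sum_i\Delta_i+n(\mathbb ED+16\eta)+\sum_i\sum_{\ell\ge0}n_{\ell+1}\,\mathbb E\big(|\chi_{i,\ell}|+y_\ell-16\eta\big)_+ .$$
We bound the terms of the inner sum in three ranges.

- For $\ell=0$, the term is at most $C\eta N^{7/8}\log(2N)\le C\eta N$.
- For $2\le2^\ell\le N$, (10) gives $\mathbb E|\chi_{i,\ell}|\le5\varepsilon(2^\ell)$. By (9), the term is at most $C\eta\log(2N/2^\ell)\big(\sqrt{N2^\ell}+N^{3/4}\big)$. These terms sum to at most $C\eta N$.
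- For $2^\ell>N$, we have $y_\ell\le8\eta$ and $\kappa_\ell=\kappa_{\ell+1}=2$. By (10) with $y=8\eta$, the term is at most $C\eta N^2/2^\ell$. These terms also sum to at most $C\eta N$.

Thus $\mathcal R_n\le\sum_i\Delta_i+Cn\eta$, and $n\eta=C_0\rho(w)\sqrt{nm}$. ∎

**Proof of Corollary 1.** The first statement follows from the two theorems, since $\Delta_i\le\sigma$. It shows that the uniform bound holds exactly when $\Lambda=O(\sqrt{\log p})$. Let $Q=\sum_jw_j\log(pw_j)$. It suffices to prove that
$$Q-1\le\Lambda\le2Q+2\log2 .$$

Write $\Lambda=\sum_jw_j\log\frac pj-\sum_jw_j\log\frac p{p+1-j}$. The second sum is nonnegative. By Chebyshev's sum inequality, it is at most $\frac1p\log(p^p/p!)\le1$. The first sum is at least $Q$, because $w_j\le1/j$. By Jensen's inequality,
$$\sum_jw_j\log\frac pj=2Q+2\sum_{j:\,w_j>0}w_j\log\frac1{w_j\sqrt{pj}}\le2Q+2\log\sum_{j=1}^p\frac1{\sqrt{pj}}\le2Q+2\log2 .\qquad∎$$
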